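# Audit-HFL: Near-Optimal Data-Aware Device Selection in Unreliable Hierarchical IoT Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) in IoT networks is slowed by stragglers whose data cannot be ignored. Async-HFL and related systems respond by selecting devices that are diverse and fast. We study how much any such rule can gain for smooth non-convex objectives whose local losses span an unknown space of dimension $r$, as under label skew with $r$ classes.

Cut an arbitrary availability trace into periods, each just long enough to hear adequately from every device. Optimal methods for general heterogeneous data take one step per period. A scheduler that knows how the losses are related can step whenever the responding devices determine the global gradient, and we prove that it cannot do better. Our method, Audit-HFL, knows neither this relation nor the future of the trace. Up to a constant factor and a polynomial start-up cost, it keeps pace with that scheduler in all but $\tilde O(r)$ periods, or $\tilde O(r^2)$ at high noise. Losing the $\tilde\Omega(r)$ most productive periods is unavoidable in general.

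For reliable networks with bandwidth limits and free device-gateway association, the minimax time of long runs is $\tilde\Theta(Kt+r\,t_{\rm all})$ at every noise level. Here $K$ is the number of gradient steps, $t$ is the step time of the best selection, and $t_{\rm all}$ is the step time under full participation.

## 1 Introduction

In IoT deployments of FL, devices reach the cloud through gateways, over links that differ widely in speed and sometimes fail. Waiting for every device is slow, and ignoring the slow ones changes the objective. Yu et al. [1] proposed a way out in Async-HFL: use low-dimensional summaries of the gradients to find diverse and fast devices, and assign them to gateways subject to bandwidth. Their experiments support the idea, but their convergence theorem does not involve the selection rule. How much time can data-aware selection save, and what does it cost to find out whom to select?

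An answer must address three challenges:

- **(C1) Unknown redundancy.** A set of devices may reproduce the global gradient at every model seen so far and fail at the next.
- **(C2) Expensive verification.** Only the stragglers can confirm that they are being represented correctly.
- **(C3) Changing availability.** The devices that can stand in for the population may differ at every step.

We propose Audit-HFL. It trains for many steps on weighted subsets of devices, then checks the whole epoch through one loss difference. A failed check is converted into a counterexample for the weights, and only $\tilde O(r)$ counterexamples can occur. Our contributions are as follows.

- On every trace, Audit-HFL finishes once enough representative time windows remain after the most productive periods are deleted (Theorem 1).
- On reliable networks, it learns a selection and an association whose step time is optimal up to a constant (Theorem 2).
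- We prove lower bounds for all randomized algorithms. They show that representative windows are the right measure of progress (Theorem 3), and that not knowing the data costs $\tilde\Omega(r)$ periods (Theorem 4).

Section 2 discusses earlier work, Section 3 sets up the models, and Section 4 gives examples. Section 5 describes the method, Section 6 gives the lower bounds, and Section 7 lists what remains open. Proofs are in the appendices.

## 2 Related Work

**Asynchronous FL.** Tyurin and Richtárik [2] found the optimal time for identical losses (Rennala SGD) and for arbitrary losses (Malenia SGD). The two bounds involve the harmonic and the arithmetic mean of the latencies. The second is also attained by an asynchronous method [3], and both extend to time-varying speeds [4]. Tyurin [5] asks which assumptions bridge the gap. In the convex setting he shows that gradient and Hessian similarity do not, while strong interpolation with a local PŁ condition does. We give a non-convex answer that needs no common minimizer (Table 1).

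*Table 1: Time on a reliable network, for large $K$. Notation is in Section 3.*

| Method | Local losses | Time |
|---|---|---|
| Rennala SGD [2] | identical, $V=\mathrm{span}(\mathbf 1)$ | $O(Kt_V)$ |
| Malenia SGD [2] | arbitrary | $O(Kt_{\rm all})$ |
| Audit-HFL | unknown $V$ of dimension $r$ | $O(Kt_V)+\tilde O(r\,t_{\rm all})$ |

**Data-aware selection.** DivFL [6] and Async-HFL [1] select by gradient diversity. Vardhan et al. [7] select by minimizing a runtime bound. Missing updates are replaced by those of similar devices in [8], and reconstructed from a core set in [9]. For a single target device, Even et al. [10] find optimal weights from known distances between distributions, and MeritFed [11] learns weights by consulting the target's loss at every step. We are not aware of an earlier bound on how often the full population must be consulted.

**Techniques.** Our sampling criterion is classical $c$-optimal design [12]. The counting arguments adapt the second-order perceptron [13] and the linear eluder bound [14]. The hard instances build on the chains of [15, 16] and their timed version in [2].

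## 3 Background

### 3.1 Learning Model

Device $i\in[N]$ has loss $f_i(x)=\mathbb E\,\ell_i(x;\xi)$, with $\ell_i(\cdot;\xi)$ continuously differentiable. For $w\in\mathbb R^N$ let $F_w=\sum_iw_if_i$. The objective is $F=F_{w^0}$, where $w^0=(1/N,\dots,1/N)$. We write $\bar v=\langle w^0,v\rangle$. The goal is an $\epsilon$-stationary point, that is, one with $\|\nabla F(x)\|\le\epsilon$.

**Assumption 1 (Smoothness).** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. We set $K=L\Delta/\epsilon^2\ge1$.

**Assumption 2 (Gradients).** $\nabla\ell_i(x;\xi)$ is unbiased with variance at most $\sigma^2$, where $\sigma>0$, and $\|\nabla f_i(x)\|\le\zeta$.

A *probe* is a pair $(x,d)$ with $\|d\|=1$. Its *profile* is the vector $(\langle\nabla f_i(x),d\rangle)_{i\in[N]}$.

**Assumption 3 (Rank).** All profiles lie in a subspace $V\subseteq\mathbb R^N$ of dimension at most $r\le N$.

This holds if every local distribution is a mixture of $r$ common distributions. We assume that some $v\in V$ has $\bar v=1$, since otherwise $F$ is constant. Audit-HFL knows $L,\Delta,\sigma,\zeta$ and $r$, but not $V$.

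### 3.2 Representative Samples

Call $w$ *valid* if $w-w^0\perp V$. Valid weights satisfy $\nabla F_w=\nabla F$. For sample counts $n\in\mathbb R^N_{\ge0}$, with the convention $0/0=0$, put

$$\operatorname{var}(w,n)=\sigma^2\sum_i\frac{w_i^2}{n_i},\qquad \mathcal I_V(n)=\min_{v\in V,\ \bar v=1}\ \sum_in_iv_i^2 .$$

The function $\mathcal I_V$ is monotone and superadditive. We call $n$ *representative* if $\mathcal I_V(n)\ge\sigma^2/\epsilon^2$, and *complete* if this holds with $V=\mathbb R^N$. Complete counts are representative.

**Lemma 1 (Valid weights).** *The counts $n$ are representative if and only if some valid $w$ has $\operatorname{var}(w,n)\le\epsilon^2$.*

### 3.3 System Model

In a *call*, a device receives two models, draws a fresh sample $\xi$, and returns its loss and gradient at both. A device handles one call at a time. Calls have positive length, and completions are processed before simultaneous starts. As in [1], we focus on the last hop. Aggregation and gateway-cloud communication take no time.

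**Unreliable networks.** A *trace* fixes the device, start time and end time of every call up to a horizon $T$. It is arbitrary, does not depend on the samples, and is revealed as it unfolds. The algorithm chooses the models when each call starts. Let $H$ be a known bound on the number of calls.

A time window is representative, or complete, if the counts of the calls contained in it are. Cut $[0,T]$ into *periods*, ending each as soon as it is complete. The last period is incomplete. The *yield* of a period is the largest number of representative windows with disjoint interiors that it contains. Define

$$S_R(T)=\text{the sum of all yields except the }R\text{ largest}.$$

**Reliable networks.** Here the algorithm also schedules the calls. Following [1], a call over a feasible link from device $i$ to gateway $j$ lasts $\tau_{ij}$ and uses data rate $1/\tau_{ij}$. The total rate at gateway $j$ is at most $B_j\le\infty$, and $B_j\tau_{ij}\ge1$ on feasible links. Every device has a feasible link. Put $\tau_i=\min_j\tau_{ij}$, $\tau_{\min}=\min_i\tau_i$ and $t_0=\max_j\deg(j)/B_j$.

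Let $\mathcal P(t)$ be the set of vectors $n_i=\sum_jn_{ij}$, where $n_{ij}\ge0$ is supported on feasible links with $\tau_{ij}\le t$ and

$$\sum_jn_{ij}\tau_{ij}\le t,\qquad\sum_in_{ij}\le B_jt .$$

The counts in any window of length $t$ lie in $\mathcal P(t)$. Let $t_V$ be the least $t\ge t_0$ for which $\mathcal P(t)$ contains a representative vector, and let $t_{\rm all}=t_{\mathbb R^N}$. We have $t_V>t_0$ when bandwidth is unlimited or $\epsilon$ is small. In this model we set $H=\lceil NKt_{\rm all}/\tau_{\min}\rceil$.

### 3.4 Estimation

Throughout, $C,c,C_0,\dots$ are absolute constants, and tildes hide powers of

$$\Lambda=\lceil C_0\log(2+K+N+H+\zeta/\sigma+\zeta/\epsilon)\rceil .$$

We use the median-of-means bound [17]. From $q\ge C\Lambda$ independent unbiased estimates with mean squared error at most $s^2$ in a Euclidean norm, one can compute an estimate whose error is at most $Cs\sqrt{\Lambda/q}$ with probability $1-e^{-\Lambda}$. Every instruction to "estimate within" a tolerance refers to this procedure. An estimate that meets its tolerance is *accurate*.

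A *sweep* sends one query to all devices until the counts are complete. Integrating the gradient shows that $\ell_i(x;\xi)-\ell_i(y;\xi)$ has variance at most $\sigma^2\|x-y\|^2$. So a sweep gives unbiased estimates of $\nabla F(x)$ and of $(F(x)-F(y))/\|x-y\|$, with mean squared error at most $\varrho\epsilon^2$, where

$$\varrho=\min\{1,\ \sigma^2/(N\epsilon^2)\}.$$

## 4 A Motivating Study

The MNIST experiment of [1] gives each of 184 devices two of ten classes, so $r\le10$. Suppose the classes are balanced overall and within each device. Then any five devices with disjoint pairs of classes reproduce $F$ exactly, although none of them resembles the population. Many such sets may respond while a single straggler finishes one call.

For a closed form, take $r$ groups of identical devices and unlimited bandwidth. For small $\epsilon$,

$$t_V=\frac{\sigma^2}{\epsilon^2}\sum_{\text{groups }g}\frac{(|g|/N)^2}{\sum_{i\in g}1/\tau_i}.$$

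One group gives the harmonic-mean bound of [2], and $N$ groups give the arithmetic-mean bound. In between, $t_{\rm all}/t_V$ can be arbitrarily large.

The utility of [1] does not measure this redundancy. With local gradients $g_i$ and mean $\bar g$, its affinity and diversity terms sum to $\langle g_i,g_i-\bar g\rangle/(N-1)$. A device with $f_i=F$, which could replace all the others, has utility zero.

## 5 Audit-HFL Design

### 5.1 Overview

The cloud runs an audit loop on top of a selection module. The module answers *polls*. A poll at $x$ returns weights $w$ and an estimate of $\nabla F_w(x)$. Given $w$ and the past, this estimate is unbiased and has variance at most $2\epsilon^2$. The weights may be invalid. When an audit fails, the cloud sends the module a probe from which to learn.

### 5.2 Audited Training Algorithm

Let $M=r\Lambda$ on a trace and $M=Cr\Lambda^2$ on a reliable network. Let $m$ be the least power of two with $m\ge\max\{2,K/M\}$. Put

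$$\beta=\epsilon/100,\qquad\eta=2\beta/L,\qquad\alpha=\beta/(2\log_2m),\qquad E=11000M.$$

For a path $x_0,\dots,x_m$, let $D_s=(F(x_s)-F(x_{s+1}))/\eta$, and let $D(\mathcal B)$ be the average of $D_s$ over a block $\mathcal B$ of consecutive steps. The sum telescopes, so sweeps can estimate $D(\mathcal B)$ at a cost independent of the block's length.

**Algorithm 1.** Start from $x_0=0$ and run at most $E$ epochs of the following form.

1. *Train.* For $s=0,\dots,m-1$, average $C_1$ polls at $x_s$ to obtain $(w_s,g_s)$. Set $x_{s+1}=x_s-\eta g_s/\|g_s\|$.
2. *Check.* Estimate $D$ on the whole epoch within $\alpha$. If the estimate is at least $2\beta$, accept the epoch and start the next one from $x_m$.
3. *Locate.* Otherwise descend the binary tree of dyadic blocks, whose root has depth $0$. At each node, estimate $D$ on both children within $\alpha$. A block at depth $j$ with estimate $\hat D$ has *deficit* $\delta=(3\beta+2j\alpha-\hat D)_+$. Move to a child with probability proportional to its deficit. Let $s$ be the leaf reached.
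4. *Stop or probe.* Estimate $\nabla F(x_s)$ by $\hat g$ within $\beta$. If $\|\hat g\|\le99\beta$, output $x_s$. Otherwise send the module the probe $(x_s,d)$ with $d=(\hat g-g_s)/\|\hat g-g_s\|$, and start the next epoch from $x_0$.

A zero vector is normalized to any unit vector. If both deficits vanish, either child is chosen.

**Convergence Analysis.** With the modules of Section 5.4, the following hold under Assumptions 1–3.

**Theorem 1 (Unreliable networks).** *Let $R=\lceil C\Lambda^5r(1+r\varrho)\rceil$. On every trace with*

$$S_R(T)\ge C\,(K+N^2r^2\Lambda^4),$$

*Audit-HFL outputs an $\epsilon$-stationary point by time $T$ with probability at least $4/5$.*

Thus $R=\tilde O(r)$ when $\sigma^2/\epsilon^2\le N/r$, and $R=\tilde O(r^2)$ always. No stationarity or bound on the delays is assumed.

**Theorem 2 (Reliable networks).** *With probability at least $4/5$, Audit-HFL outputs an $\epsilon$-stationary point within time*

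$$C\,\big(Kt_V+\Lambda^6r\,t_{\rm all}+\Lambda^3rN^2t_V\big).$$

### 5.3 Learning Utility

The definition of $t_V$ suggests what a utility should measure. Let $(n^*,v^*)$ be a saddle point of $\sum_in_iv_i^2$ over $n\in\mathcal P(t_V)$ and $v\in V$ with $\bar v=1$. The duty fractions $d_{ij}=n^*_{ij}\tau_{ij}/t_V$ solve

$$\max\sum_{ij}d_{ij}\frac{(v_i^*)^2}{\tau_{ij}}\quad\text{subject to}\quad\sum_i\frac{d_{ij}}{\tau_{ij}}\le B_j,\quad\sum_jd_{ij}\le1,$$

over nonnegative $d$ on links with $\tau_{ij}\le t_V$. This is a fractional form of the selection program in [1], with latency exponent one and utility $(v_i^*)^2$.

### 5.4 Device Selection and Device-Gateway Association

**Selection on a trace.** Put $\gamma=\beta/\sqrt E$ and $q_0=\lceil C_2NE\Lambda\rceil$. The module stores every probe. When probe $k$ arrives, with unknown profile $a_k$, it uses sweeps to estimate $\bar a_k$ by a label $y_k$ within $\gamma$.

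Profiles are measured lazily during polls. Let $q_{ki}$ be the number of samples of $a_{ki}$ received so far, and let $\hat a_{ki}$ be their median-of-means estimate. Let $n_i$ be the number of gradients delivered by device $i$ for the current poll. When device $i$ starts a call, it samples a probe with $q_{ki}<q_0(n_i+1)$ if there is one. Otherwise it computes a gradient for the poll.

The poll ends as soon as some $w$ satisfies the convex constraints

$$\operatorname{var}(w,n)\le2\epsilon^2,\qquad|\langle w,\hat a_k\rangle-y_k|\le2\gamma\quad\text{for all stored }k.\tag{1}$$

It returns $w$ and the $w$-weighted sum of the devices' sample means.

**Selection and association on a reliable network.** Define the compact convex set

$$\mathcal W(t)=\{w:\operatorname{var}(w,n)\le\epsilon^2\text{ for some }n\in\mathcal P(t)\}.$$

The module works in stages, starting from $t=\max\{t_0,\tau_{\min}\}$. Within a stage, vectors are restricted to the devices with $\tau_i\le t$. The stage begins with $w=0$ and $A=A_0=\operatorname{diag}(\sigma^2\tau_i/t)$. A poll runs the link assignment $(n_{ij})$ that certifies $w\in\mathcal W(t)$, rounded as in Lemma 2, and returns the weighted sum of sample means.

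On a probe with profile $a$, the module estimates $\bar a$ by $y$ within $\beta$. It estimates $a$ by $\hat a$ within $1/100$ in the norm $\|\cdot\|_{A_0^{-1}}$. If $|y-\langle w,\hat a\rangle|<18\beta$, it ignores the probe. Otherwise it stores the pair $(\hat a,y)$ and does one of two things.

- If no $u\in\mathcal W(t)$ fits all stored pairs of this stage within $2\beta$, it doubles $t$ and starts a new stage.
- Otherwise it updates

$$w\leftarrow\arg\min_{u\in\mathcal W(t)}\ \|u-w\|_A^2+(y-\langle u,\hat a\rangle)^2,\qquad A\leftarrow A+\hat a\hat a^\top.\tag{2}$$

## 6 Evaluation

We evaluate Audit-HFL against lower bounds and report no experiments. The competing algorithms may be randomized and may know the whole trace. An algorithm *fails by time $T$* if it outputs an $\epsilon$-stationary point by then with probability at most $1/10$. Let $K\ge C$ and $b=\lceil C_0\log(2+K+H)\rceil$. The hard instances have dimension at most $Kb$.

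### 6.1 Known Heterogeneity

**Theorem 3.** *Fix $V$, and let $\zeta\ge C_V\sqrt{L\Delta}$, where $C_V$ depends only on $V$. For every algorithm, even one that knows $V$, some instance satisfying Assumptions 1–3 makes it fail*

*(a) by time $T$, on any given trace with $S_0(T)\le cK$;*

*(b) by time $cKt_V$, on any given reliable network with $t_V>t_0$.*

So the terms $K$ and $Kt_V$ in Theorems 1 and 2 are optimal up to absolute constants.

### 6.2 Unknown Heterogeneity

**Theorem 4.** *Let $\zeta/\epsilon$ be at least a fixed polynomial in $N,K,H$ and $\sigma/\epsilon$.*

*(a) Fix a trace and a subspace $V$, and let also $\zeta\ge C_V\sqrt{L\Delta}$. Suppose that $V$ vanishes on a set $Q$ of devices, each of which has a call in every $V$-representative window. Let $R=\lfloor c|Q|/b\rfloor$, and suppose $S_R(T)+R\le cK$. Then every algorithm fails by time $T$ on some instance of rank at most $\dim V+|Q|$. For this instance, every window containing two disjoint $V$-representative windows is representative.*

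*(b) Fix a reliable network and $t_0\le t<t_{\rm all}$. Suppose that at least $r\ge b+2$ devices have $\tau_i\le t$. Then every algorithm fails by time*

$$c\,\big(Kt+\min\{K,\,r/b\}\,t_{\rm all}\big)$$

*on some instance of rank at most $r$ with $t_V\le t$.*

In (a), a scheduler told the true subspace needs only $O(K)$ windows, wherever they fall. A scheduler that must learn the subspace gains essentially nothing from the best $R$ periods, however large their yields.

Theorems 2 and 4(b) combine as follows.

**Corollary 5.** *Under the hypotheses of Theorem 4(b), if $K\ge rN^2$, the minimax time over instances of rank at most $r$ with $t_V\le t$ is $\tilde\Theta(Kt+r\,t_{\rm all})$.*

## 7 Conclusion

Data-aware selection can replace the step time of full participation by that of the best representative sample. The price of learning which samples are representative is governed by the rank of the data.

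Several points remain open. On arbitrary traces at high noise, we place the number of lost periods only between $\tilde\Omega(r)$ and $\tilde O(r^2)$. We do not claim that the additive terms containing $N^2$ are optimal. We assume exact rank, and we do not model local epochs or backhaul delay. Finally, our lower bounds constrain the smoothness of $F$ only, so assuming that every $f_i$ is $L$-smooth could permit faster methods.

## A Proofs of Theorems 1 and 2

We treat sampling and scheduling first, then the audit loop, then the two modules.

### A.1 Device and gateway steps

*Proof of Lemma 1.* If $w$ is valid and $v\in V$ has $\bar v=1$, then $1=\langle w,v\rangle^2\le(\sum_iw_i^2/n_i)(\sum_in_iv_i^2)$. This gives one direction.

Conversely, let $v^*$ attain $\mathcal I_V(n)=\mu>0$. First-order optimality gives $\sum_in_iv_i^*v_i=\mu\bar v$ for all $v\in V$. Hence $w_i=n_iv_i^*/\mu$ is valid, and $\operatorname{var}(w,n)=\sigma^2/\mu$. ∎

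**Lemma 2 (Scheduling).** *If $t\ge t_0$ and $n\in\mathcal P(t)$, one can complete $\lceil n_i\rceil$ calls to every device $i$ within time $18t$.*

*Proof.* Links with $\tau_{ij}>2t/n_i$ carry at most half of $n_i$. Place $\lceil2n_{ij}\rceil$ calls on every other link, and keep $\lceil n_i\rceil$ of them. Device $i$ then works for at most $(n_i+1)\min\{t,2t/n_i\}\le3t$. Gateway $j$ carries at most $2B_jt+\deg(j)\le3B_jt$ calls.

Run the calls of rate above $B_j/2$ in one phase and the rest in another. In each phase, start a call whenever its device and gateway allow. Until a given call finishes, either its device is busy or its gateway is more than half loaded. These states last at most $3t$ and $6t$, so each phase takes at most $9t$. ∎

### A.2 Cloud steps

Call the probe of step 4 *informative* if its profile $a$ satisfies $\langle w^0-w_s,a\rangle\ge20\beta$.

**Lemma 3 (Single epoch).** *If an epoch's estimates are accurate, then acceptance lowers $F$ by at least $2m\beta^2/L$, and any output is $\epsilon$-stationary. Given the past, the probability that its estimates are accurate and it sends an uninformative probe is at most $1/20$.*

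*Proof.* An accepted epoch has $D\ge2\beta-\alpha\ge\beta$, so $F$ drops by at least $m\eta\beta$. An output has gradient norm at most $100\beta$.

For the last claim, let $\mathcal B$ have depth $j$, positive deficit, and children $\mathcal B',\mathcal B''$. Accuracy and $2D(\mathcal B)=D(\mathcal B')+D(\mathcal B'')$ give

$$\delta(\mathcal B')+\delta(\mathcal B'')\ge2\big(3\beta+(2j+1)\alpha-D(\mathcal B)\big)\ge2\delta(\mathcal B).$$

So the walk moves to $\mathcal B'$ with probability at most $\delta(\mathcal B')/(2\delta(\mathcal B))$. The root of a rejected epoch has deficit above $\beta$, and leaf $s$ has deficit at most $(5\beta-D_s)_+$. Condition on the training phase and multiply along the path to $s$:

$$\Pr(\text{reach }s\text{ with accurate estimates})\le\frac{(5\beta-D_s)_+}{m\beta}.\tag{3}$$

Let $e_s=\|g_s-\nabla F(x_s)\|$ and $\nu_s=\|g_s-\nabla F_{w_s}(x_s)\|$. Smoothness gives

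$$D_s\ge\|\nabla F(x_s)\|-2e_s-\beta.\tag{4}$$

If a probe is sent from leaf $s$, then $D_s<5\beta$ and $\|\nabla F(x_s)\|>98\beta$. By (4), $e_s>46\beta$ and $5\beta-D_s\le2e_s$. Moreover,

$$\langle w^0-w_s,a\rangle=\langle\nabla F(x_s)-\nabla F_{w_s}(x_s),d\rangle\ge e_s-2\beta-\nu_s .$$

An uninformative probe therefore has $\nu_s>e_s/2$, and hence $5\beta-D_s<4\nu_s$. By (3), the probability in question is at most $4\sum_s\mathbb E\nu_s/(m\beta)$. The errors of successive polls are martingale differences, so $\mathbb E\nu_s^2\le2\epsilon^2/C_1$. A large $C_1$ gives the claim. ∎

**Lemma 4 (All epochs).** *Suppose that at most $M$ probes are informative whenever all estimates are accurate. Then, with probability at least $4/5$, all estimates are accurate and Algorithm 1 does not finish $E$ epochs without an output. It uses $O(K+M)$ polls and, outside the module, $O(M\Lambda^4)$ sweeps.*

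*Proof.* The algorithm and its module form $O(E\Lambda+ENH)$ estimates. For large $C_0$, all are accurate with probability at least $9/10$.

On that event, at most $L\Delta/(2m\beta^2)\le5000M$ epochs are accepted. Finishing $E$ epochs without an output then requires more than $E/2$ uninformative probes. By Lemma 3 and Markov's inequality, this has probability at most $1/10$.

There are at most $C_1Em=O(K+M)$ polls. Each epoch forms $O(\Lambda)$ estimates, each from $O(\Lambda^3)$ sweeps. ∎

### A.3 Selection steps

In this subsection all estimates are assumed accurate.

On a trace, the sampling rule maintains $q_{ki}\ge q_0n_i$. For large $C_2$, every $w$ with $\operatorname{var}(w,n)\le2\epsilon^2$ therefore satisfies

$$\langle w,\hat a_k-a_k\rangle^2\le\frac{2\epsilon^2}{\sigma^2}\sum_{i:\,n_i>0}n_i\frac{C^2\sigma^2\Lambda}{q_0n_i}\le\gamma^2.\tag{5}$$

**Lemma 5 (Probes on a trace).** *At most $r\Lambda$ probes are informative.*

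*Proof.* By (1) and (5), every returned $w$ has $|\langle w-w^0,a_k\rangle|\le4\gamma$ for all stored $k$. Since $n_i\le H$, it also has $\|w-w^0\|\le W:=1+\sqrt{2H}\,\epsilon/\sigma$. Both bounds pass to the average $w_s$.

Let $\Sigma=(\beta/W)^2I+\sum_ka_ka_k^\top$, summed over the stored probes. There are at most $E$ of them, so $\|w_s-w^0\|_\Sigma^2\le17\beta^2$. By Cauchy–Schwarz, an informative profile has $\|a\|^2_{\Sigma^{-1}}\ge400/17$. Storing it multiplies $\det\Sigma$ by more than $e$.

All profiles lie in $V$ and have squared norm at most $N\zeta^2$. The determinant can therefore grow by a total factor of at most $(1+EN\zeta^2W^2/\beta^2)^r\le e^{r\Lambda}$. ∎

Call a representative window *stalled* if one poll is running at its start and is still running after its end.

**Lemma 6 (Stalled windows).** *There are at most $O(N^2r^2\Lambda^4)$ disjoint stalled windows.*

*Proof.* Let $n'$ be the counts of a stalled window. Suppose that $n_i\ge n_i'/2$ for all $i$ at its end. Then the valid weights of Lemma 1 satisfy (1), by (5), and the poll would have ended.

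So some device has $n_i<n_i'/2$. More than $n_i'/2$ of its calls in the window sampled probes. Each raised a counter $q_{ki}$ to a value at most $q_0(n_i+1)\le q_0n_i'$. Thus the potential $\sum_{k,i}\sum_{l=1}^{q_{ki}}1/l$ rose by at least $1/(2q_0)$.

The potential never exceeds $NE(1+\log H)$. The number of disjoint stalled windows is therefore at most $2q_0NE(1+\log H)$. ∎

**Lemma 7 (Probes on a reliable network).** *We always have $t<2t_V$, and $O(r\Lambda^2)$ probes are informative.*

*Proof.* Every $n\in\mathcal P(t)$ has $n_i\le t/\tau_i$. So every $u\in\mathcal W(t)$ has $\|u\|_{A_0}\le\epsilon$, and hence $|\langle u,\hat a-a\rangle|\le\beta$. It follows that informative probes are stored, and that a valid $u\in\mathcal W(t)$ fits every stored pair within $2\beta$. Such a $u$ exists once $t\ge t_V$. Thus $t<2t_V$, and there are at most $\Lambda$ stages.

Consider the first $k$ updates of a stage, and let $u\in\mathcal W(t)$ fit all $k$ pairs. Let $w^{(l)}$ and $A_l$ be the state after update $l$, and put $\lambda_l=\hat a_l^\top A_{l-1}^{-1}\hat a_l$. The quadratic in (2) has Hessian $2A_l$. Its unconstrained minimum is $(y_l-\langle w^{(l-1)},\hat a_l\rangle)^2/(1+\lambda_l)$. Optimality of $w^{(l)}$ over a convex set gives

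$$\|u-w^{(l)}\|_{A_l}^2+\frac{(18\beta)^2}{1+\lambda_l}\le\|u-w^{(l-1)}\|^2_{A_{l-1}}+4\beta^2 .$$

Sum over $l$, and use $1/(1+\lambda)\ge1-\log(1+\lambda)$ and $\|u\|^2_{A_0}\le10^4\beta^2$:

$$k\le31+\frac k{81}+\log\frac{\det A_k}{\det A_0}.$$

The vectors $A_0^{-1/2}\hat a_l$ have norm at most $Z=1+\sqrt{2H}\,\zeta/\sigma$. They lie within $1/100$ of a subspace of dimension at most $r$. A positive definite determinant is at most the product of the determinants of its diagonal blocks, so

$$\log\frac{\det A_k}{\det A_0}\le r\log\Big(1+\frac{kZ^2}r\Big)+\frac k{10^4}\le r\log(2Z^2)+\frac k2+\frac k{10^4}.$$

Hence $k=O(r\Lambda)$. Each stage stores at most one further pair. ∎

### A.4 Completing the proofs

Lemmas 5 and 7 verify the hypothesis of Lemma 4. We work on the event of that lemma.

*Theorem 1.* Each label needs $O(\Lambda(1+\varrho E))$ sweeps, so there are at most $R/2$ sweeps in total. A sweep started in one period ends by the end of the next, if that one is complete. Sweeps therefore overlap at most $R$ periods.

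Suppose that the algorithm is still running at $T$. The other periods were spent in polls, and they contain at least $S_R(T)$ disjoint representative windows. Each such window $[t_1,t_2]$ either is stalled or has a poll ending in $(t_1,t_2]$. Lemmas 4 and 6 give $S_R(T)=O(K+N^2r^2\Lambda^4)$, a contradiction for large $C$. ∎

*Theorem 2.* By Lemma 2, polls take time $O(t_V)$ and sweeps take time $O(t_{\rm all})$. Each label needs $O(\Lambda)$ sweeps.

To measure a profile, use the counts $n_i=t/(N\tau_i)$ for $\tau_i\le t$. They lie in $\mathcal P(t)$ because $B_j\tau_{ij}\ge1$. The sample means have mean squared error at most $N^2$ in $\|\cdot\|_{A_0^{-1}}$, so $O(\Lambda N^2)$ repetitions suffice. The total time is

$$O\big((K+M)t_V+M\Lambda^4t_{\rm all}+M\Lambda N^2t_V\big),$$

and $M=O(r\Lambda^2)$. ∎

## B Proofs of Theorems 3 and 4

### B.1 The chain

Let $x=(x_1,\dots,x_\kappa)\in(\mathbb R^b)^\kappa$. Draw $u_1,\dots,u_\kappa$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. It is nonnegative with bounded second derivative, so $\Psi'^2\le C\Psi$. Put

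$$s_k=\sqrt{1+\|x_k\|^2},\quad\rho_k=x_k/s_k,\quad z_k=\langle u_k,\rho_k\rangle,\quad\psi_k=\Psi(z_k),\quad\psi_0=1 .$$

Let $h_{k0}=s_k-4\psi_{k-1}$, and let $h_{ka}=-4\psi_{k-1}\rho_{ka}$ for $a\in[b]$. With $u_{k0}=1$, define

$$\phi_k=\sum_{a=0}^bu_{ka}h_{ka}=s_k-4\psi_{k-1}(1+z_k),\qquad\Phi=\sum_k\phi_k,\qquad\pi_k=\psi_{k-1}\prod_{l=k}^{\kappa}(1-\psi_l).$$

**Lemma 8 (Chain properties).** *For an absolute constant $C_3$:*

*(i) $\Phi$ is $C_3$-smooth and $\Phi(0)-\inf\Phi\le8\kappa$;*

*(ii) $\|\nabla\Phi(x)\|\ge1/4$ whenever $z_\kappa<1/2$;*

*(iii) $\sum_k\sum_{a\ge1}\|\nabla(\pi_ku_{ka}\rho_{ka})\|^2\le C_3$.*

*Proof.* (i) The Hessian is block tridiagonal with uniformly bounded blocks. Also $\Phi(0)\le\kappa$ and $\Phi\ge-7\kappa$.

(ii) Take the first $k$ with $z_k<1/2$, so that $\psi_{k-1}=1$, and drop the index. Since $\Psi'\ge0$ and every $1+z_l$ is positive, $\nabla_{x_k}\Phi=\rho-(\omega/s)(u-z\rho)$ for some $\omega\ge4$. Its inner product with $\rho-u$ is

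$$1-s^{-2}-z+\frac\omega s\,(1-z^2-zs^{-2}).$$

For $|z|\le1/2$ this is at least $1/2-s^{-2}+s^{-1}\ge1/2$. For $z<-1/2$ the last term is nonnegative and the rest exceeds $1/2$. Finally, $\|\rho-u\|\le2$.

(iii) The Jacobian of $\rho_k$ has norm at most one, and $\sum_k\pi_k\le1$. So the sum is at most $2+2\sum_k\|\nabla\pi_k\|^2$. Let $P_l=\prod_{l'>l}(1-\psi_{l'})$. Telescoping gives $\sum_k|\partial\pi_k/\partial\psi_l|\le2P_l$ and $\sum_l\psi_lP_l\le1$. Hence

$$\sum_k\|\nabla\pi_k\|^2\le4\sum_l\Psi'(z_l)^2P_l^2\le4C.\qquad∎$$

### B.2 Device steps

Given $v^1,\dots,v^\kappa\in\mathbb R^N$ of mean one, let $p_{ik}=\min\{1,C_4(v_i^k\epsilon/\sigma)^2\}$. A sample at device $i$ consists of independent coins $\xi_{ka}\sim\mathrm{Bernoulli}(p_{ik})$. Define

$$\tilde\ell_i(x;\xi)=\sum_{k:\,v_i^k\ne0}v_i^k\Big[\phi_k-4\pi_k\sum_{a\ge1}\Big(\frac{\xi_{ka}}{p_{ik}}-1\Big)u_{ka}\rho_{ka}\Big]+\sum_{k}\sum_{a\ge0}\Gamma_{ika}h_{ka}.\tag{6}$$

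The coefficients $\Gamma_{ika}$ do not depend on $u$, and they sum to zero over $i$. They are zero unless stated otherwise. Set $\ell_i(x;\xi)=5\epsilon\lambda\,\tilde\ell_i(x/\lambda;\xi)$ with $\lambda=5C_3\epsilon/L$.

Then $F(x)=5\epsilon\lambda\,\Phi(x/\lambda)$. By Lemma 8(iii), the variance is at most $\sigma^2$ for large $C_4$. Fix $c_1$ with $1/c_1$ an integer at least $\max\{200C_3,1000C_4\}$. Assumption 1 holds when $\kappa\le c_1K$. Without the last sum in (6), all profiles lie in the span of the $v^k$, and $\|\nabla f_i\|\le C\sqrt{L\Delta}\max_k\|v^k\|_\infty$.

**Lemma 9 (Hiding).** *Let $0=\theta_0\le\dots\le\theta_\kappa$ be fixed times, with at most $H$ calls starting before $\theta_\kappa$. Suppose that in every execution, the calls contained in $[\theta_{k-1},\theta_k)$ have counts satisfying*

$$\sum_in_i(v_i^k)^2\le c_1\sigma^2/\epsilon^2 .$$

*Then for every algorithm there is a choice of $u$ for which it fails by any time $T<\theta_\kappa$.*

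*Proof.* Call a point *$k$-blocked* if $z_l<1/4$ for all $l\ge k$. Near such a point, $\psi_l=0$ for $l\ge k$, and the $k$-th bracket in (6) equals

$$h_{k0}+\sum_{a\ge1}(\xi_{ka}/p_{ik})\,u_{ka}h_{ka}.$$

The answer there depends on $u$ only through $u_1,\dots,u_{k-1}$ and the entries $u_{ka}$ with $\xi_{ka}=1$. We say that these entries are *revealed* when the call finishes.

Consider the ideal execution in which each call starting in $[\theta_{k-1},\theta_k)$ is answered with $\psi_l$ replaced by zero for all $l\ge k$. Before time $\theta_l$, it depends on $u_l$ only through the entries revealed by calls contained in $[\theta_{l-1},\theta_l)$. The probabilities $p_{il}$ of those calls sum to at most $1/1000$. Whether a call is among them is determined before its coins are drawn. So the number $X_l$ of entries they reveal satisfies $\mathbb Ee^{X_l}\le e^{(e-1)b/1000}$, and

$$\Pr(X_l\ge b/64)\le e^{-b/100}.$$

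Take a query or output chosen before $\theta_l$. If $X_l<b/64$, the revealed entries contribute less than $1/8$ to $z_l$. Given the history, the other entries have independent uniform signs. By Hoeffding's inequality, they contribute $1/8$ or more with probability at most $e^{-b/128}$.

Take a union bound over $2H+1$ points and $\kappa$ blocks. With probability at least $9/10$, every point chosen in $[\theta_{k-1},\theta_k)$ is $k$-blocked, for every $k$. On that event the real and ideal executions coincide, and Lemma 8(ii) gives $\|\nabla F\|\ge5\epsilon/4$ at the output. Averaging over $u$ finishes the proof. ∎

### B.3 Hiding the subspace

Declare some indices $k$ *special*, and suppose $\|v^k\|\le N$ for those. Let $Q$ be a set of devices on which every non-special $v^k$ vanishes. Put $\Gamma=4\sqrt\kappa\,(\sigma/\epsilon+N\sqrt H)$.

For each special $k$ and each $0\le a\le b$, give a distinct device of $Q$ the extra term $\Gamma h_{ka}$. Give one further device of $Q$ the negative of the sum of these terms. These devices can reproduce $\phi_k$, but the required weights are the unknown $u_k$.

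**Lemma 10 (Helpers).** *The rank of this instance is at most $|Q|$ plus the dimension of the span of the non-special $v^k$. Suppose that $w$ vanishes on $Q$, that $\|w\|\le\sqrt H\epsilon/\sigma$, and that $\langle w,v^k\rangle=1$ for every non-special $k$. Then $F_{w+w'}=F$ for some $w'$ supported on $Q$ with $\sigma^2\|w'\|^2\le\epsilon^2/2$.*

*Proof.* Each special $\phi_k$ is a combination of the $h_{ka}$, which gives the rank bound.

For a vector $\mu$ indexed by the special $k$, let $w'$ put weight $\mu_ku_{ka}/\Gamma$ on the holder of $h_{ka}$. Then $\|w'\|=\sqrt2\|\mu\|/\Gamma$. We have $F_{w+w'}=F$ provided that

$$\mu_k+\langle w',v^k\rangle=1-\langle w,v^k\rangle\quad\text{for all special }k .$$

The map $\mu\mapsto(\langle w',v^k\rangle)_k$ has norm at most $\sqrt{2\kappa}\,N/\Gamma\le1/2$. So a solution exists with $\|\mu\|\le2\sqrt\kappa\,(1+N\|w\|)$. The choice of $\Gamma$ gives the bound on $w'$. ∎

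The extra terms raise $\|\nabla f_i\|/\epsilon$ by at most a polynomial in $N,K,H$ and $\sigma/\epsilon$.

### B.4 Completing the proofs

Solutions of a fixed least-squares problem are bounded uniformly over positive diagonal weights [18]. Taking limits covers zero weights. So the minimum defining $\mathcal I_V$ can be restricted to a compact convex set depending only on $V$, which supplies $C_V$. For $V=\mathbb R^N$ we can restrict to $v\ge0$, and then $\|v\|\le N$.

*Theorems 3(a) and 4(a).* For Theorem 3(a), take $R=0$. Let $\kappa=\lfloor c_1K\rfloor$. Mark the $R$ periods of largest yield, assigning each boundary point to the later period.

Define the times in order. Index $k$ is special if $\theta_{k-1}$ lies in a marked period. Let $U=\mathbb R^N$ if $k$ is special, and $U=V$ otherwise. Let $\theta_k$ be the first time at which the calls in $[\theta_{k-1},\theta_k]$ have $\mathcal I_U\ge c_1\sigma^2/\epsilon^2$, or $T+1$ if there is none. Let $v^k\in U$ be a minimizer for the calls in $[\theta_{k-1},\theta_k)$. The hypothesis of Lemma 9 holds.

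By superadditivity, $1/c_1$ consecutive special intervals form a complete window. Likewise, $1/c_1$ consecutive non-special intervals form a representative one. So at most $1/c_1$ intervals start in a marked period, and at most $(Y+1)/c_1$ start in an unmarked period of yield $Y$. Every period but the last has $Y\ge1$.

At most $(2S_R(T)+R+1)/c_1$ intervals therefore start by time $T$. For small $c$ and $K\ge C$, this is less than $\kappa$. Hence $\theta_\kappa>T$, and the algorithm fails by time $T$.

There are at most $R/c_1$ special indices, so for small $c$ the set $Q$ is large enough for Section B.3. Consider a window containing two disjoint $V$-representative windows. It admits a $V$-valid $w$ with variance at most $\epsilon^2/2$. We may take $w=0$ on $Q$, because $V$ vanishes there. Every device of $Q$ has a call in the window, so Lemmas 10 and 1 show that it is representative for the new instance. ∎

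*Theorem 3(b).* Let $t'=\max\{t_0,t_V/2\}<t_V$. No vector in $\mathcal P(t')$ is representative. The sum $\sum_in_iv_i^2$ is linear in $n$ and convex in $v$. By the minimax theorem, some $v\in V$ of mean one satisfies

$$\max_{n\in\mathcal P(t')}\sum_in_iv_i^2\le\sigma^2/\epsilon^2.\tag{7}$$

Since $\mathcal P(c_1t')\subseteq c_1\mathcal P(t')$, Lemma 9 applies with $v^k=v$, $\theta_k=kc_1t'$ and $\kappa=\lfloor c_1K\rfloor$. ∎

*Theorem 4(b).* It suffices to prove each of the two terms separately.

For the first, since $t<t_{\rm all}$, some $v\ge0$ of mean one satisfies (7) with $t'=t$. Raise $v_i$ at a device with $\tau_i\le t$, and lower another entry equally, until (7) is an equality. A shift of at most $\sigma/\epsilon$ suffices. Now $V=\mathrm{span}(v)$ has $t_V\le t$, and the preceding argument gives the bound $\Omega(Kt)$.

For the second, take $v\ge0$ of mean one satisfying (7) with $t'=\max\{t_0,t_{\rm all}/2\}$. Let

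$$\kappa=\min\{\lfloor c_1K\rfloor,\ \lfloor(r-1)/(b+1)\rfloor\}.$$

Make every index special, with $v^k=v$ and $\theta_k=kc_1t'$. Let $Q$ consist of $r$ devices with $\tau_i\le t$. By Lemma 10 with $w=0$, the rank is at most $r$, and one call to each device of $Q$ is representative. These counts lie in $\mathcal P(t)$ because $t\ge t_0$, so $t_V\le t$. Lemma 9 gives the bound $\Omega(\kappa\,t_{\rm all})$. ∎
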